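\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}

\title{A Counting Proof of Low-tubal-rank Tensor Completion\\ from Cross-Concentrated Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor Cross-Concentrated Sampling (t-CCS) observes random entries inside randomly chosen horizontal and lateral slices of a tensor. Su, You, Cai and Huang proved that such samples determine an incoherent tensor of low tubal-rank. Their proof constructs a dual certificate for the tensor nuclear norm by the golfing scheme. We give a short proof by counting. The t-CUR formula shows that there are few sets on which an incoherent tensor can disagree with a given one, and a union bound shows that the samples meet all of them. The only result used without proof is the matrix Chernoff inequality. The argument keeps the numerical constants of the original theorem, removes the condition number from its hypotheses, and gives a smaller failure probability.
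\end{abstract}

\section{Introduction}

Multi-way data such as videos, medical scans and rating histories are naturally stored as tensors, and often only some of their entries can be measured. The Tensor Completion (TC) problem asks when the measured entries determine the others. The answer depends on the structure of the tensor and on how the entries are chosen. Here the structure is low tubal-rank, and the entries are chosen by the t-CCS model of Su, You, Cai and Huang \cite{su}: one selects some horizontal and lateral slices at random and then takes Bernoulli samples inside them.

The main theorem of \cite{su} states that an $n_1\times n_2\times n_3$ tensor with tubal-rank $r$, incoherence $\mu_0$ and condition number $\kappa$ is determined, with high probability, by
\[
\mathcal{O}\big(\mu_0 r\kappa^2\max\{n_1,n_2\}\,n_3\log^2((n_1+n_2)n_3)\big)
\]
such samples. Its proof completes the two sampled subtensors separately and joins them by the t-CUR decomposition. Nearly all of the work is in the first step. It needs an optimality criterion for the tensor nuclear norm, Bernstein estimates in four different norms, and a dual certificate built in logarithmically many rounds.

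We show that the t-CUR decomposition can do the first step too. Suppose that an incoherent tensor differs from the true one in $s$ entries. A small random set of its slices determines it, and those slices contain only a small fraction of the $s$ errors. The competitor is therefore described by far fewer than $s$ numbers. This leaves few possibilities for the locations of its errors, while each possibility escapes a Bernoulli sample of rate $p$ with probability only $(1-p)^s$.

\subsection{Main contributions}
\begin{enumerate}[label=(\roman*)]
\item We prove the main theorem of \cite{su} (Corollary~\ref{cor:su}) without tangent spaces, subgradients, dual certificates, sample splitting or Bernstein inequalities. One linear independence argument (Lemma~\ref{lem:count}) and an average over random slices take their place.
\item The same proof gives a version that is free of $\kappa$ and has superpolynomially small failure probability (Theorem~\ref{thm:main}).
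\end{enumerate}
The theorem concerns unique determination, and so does our proof. Our reconstruction rule uses only the samples, but we do not claim that it is efficient. In particular, we neither use nor reprove the supporting result on convex programming in \cite[Theorem~4]{su}.

\subsection{Related work}
\subsubsection{\textnormal{Completion by dual certificates}}
The golfing scheme is due to Gross \cite{gross}. Recht \cite{recht} used it to simplify the theory of matrix completion, and Chen \cite{chen} refined it to require only standard incoherence. The tubal-rank guarantees in \cite{zhang,lu,su} follow this line. For matrices, Hariri \cite{hariri} and Yan et al.\ \cite{yan} recently reached the optimal order $\mu rn\log n$ with more delicate certificates. Matrix theorems cannot be applied to the Fourier slices of a tensor one at a time, because each observed entry mixes all of the slices.

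\subsubsection{\textnormal{t-CUR decompositions and cross-concentrated sampling}}
Exact CUR and t-CUR decompositions are treated in \cite{hamm,tcur}. Cross-concentrated sampling was introduced for matrices in \cite{ccs}, and a solver for t-CCS with outliers appears in \cite{robust}. We keep the two-step outline of \cite{ccs,su}. For matrices, Mackey, Talwalkar and Jordan \cite{mackey} showed that a random set of columns inherits incoherence with no dependence on $\kappa$. Lemma~\ref{lem:sub} is this fact applied to each Fourier slice.

\subsubsection{\textnormal{Counting arguments}}
Lemma~\ref{lem:count} adapts the proof of R\'onyai, Babai and Ganapathy \cite{rbg} that polynomials in few variables have few zero patterns. Golovnev, Regev and Weinstein \cite{grw} counted low-rank matrices through sparse row and column bases, and Alon et al.\ \cite{alon} combined that idea with zero patterns. Our averaging step is modeled on the count of small cuts by random contraction \cite{karger}. Sign patterns were used to bound prediction error for low-rank matrices in \cite{srebro}.

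The closest work in method is by Yan et al.\ \cite[Theorem~B.1 and Remark~B.6]{yan}, who already use zero patterns, together with a peeling of coordinates, to prove exact identifiability for matrices. For square matrices their result improves on Theorem~\ref{thm:bern} below by a logarithm and allows every competitor of rank at most $r$. Our proof is for tensors and has no peeling. It only has to exclude competitors that are themselves incoherent, and for these a single random choice of slices works for all frequencies at once.

\section{Notation and preliminaries}

All tensors are complex, which includes the real case, and logarithms are natural. We write $[n]=\{1,\dots,n\}$, $A^*$ for the conjugate transpose, $A^\dagger$ for the Moore--Penrose inverse and $\mathbb{I}$ for an identity matrix. Submatrices and subtensors are written $[A]_{P,Q}$ and $[\X]_{P,Q,:}$.

Let $\X\in\CC^{a\times b\times c}$. Applying the discrete Fourier transform to every tube $[\X]_{i,j,:}$ gives the \emph{Fourier slices} $\widehat\X_1,\dots,\widehat\X_c\in\CC^{a\times b}$. The t-product $*$, the tensor transpose and the tensor Moore--Penrose inverse act on these slices as the corresponding matrix operations \cite{kilmer}. The \emph{multi-rank} of $\X$ is the vector $(\rank\widehat\X_k)_{k\in[c]}$. Its largest entry is the \emph{tubal-rank}. We call its sum the \emph{total rank}, which is at most $(a+b)c/2$. The \emph{condition number} $\kappa\ge1$ is the ratio of the largest to the smallest nonzero singular value among all Fourier slices.

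\begin{definition}[Leverage]\label{def:lev}
Let the columns of $W_k$ and $V_k$ be orthonormal bases of the column spaces of $\widehat\X_k$ and $\widehat\X_k^*$. The \emph{leverage} $\ell(\X)$ is the largest squared Euclidean norm of a row of any $W_k$ or $V_k$, with $\ell(0)=0$.
\end{definition}

These squared norms are the diagonal entries of orthogonal projectors. They do not depend on the bases, and they can only decrease on passing to a subspace.

\begin{definition}[Tensor $\mu_0$-incoherence \cite{su}]
Let $\T\in\CC^{n_1\times n_2\times n_3}$ have tubal-rank $r$ and compact t-SVD $\mathcal{W}*\mathcal{S}*\mathcal{V}^\top$, so that each $\widehat{\mathcal W}_k$ and $\widehat{\mathcal V}_k$ has $r$ orthonormal columns. Then $\T$ is \emph{$\mu_0$-incoherent} if the rows of all $\widehat{\mathcal W}_k$ have squared norm at most $\mu_0r/n_1$, and the rows of all $\widehat{\mathcal V}_k$ have squared norm at most $\mu_0r/n_2$.
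\end{definition}

The same two bounds then hold for the bases $W_k,V_k$ of $\T$ in Definition~\ref{def:lev}. Summing over the rows shows that $\mu_0\ge1$ when $r\ge1$.

\begin{definition}[Spanning cross]
For $P\subseteq[a]$ and $Q\subseteq[b]$, the \emph{cross} $(P,Q)$ is the set of positions $(i,j,k)$ with $i\in P$ or $j\in Q$. It \emph{spans} $\X$ if $[\X]_{P,:,:}$ and $[\X]_{:,Q,:}$ have the same multi-rank as $\X$. Equivalently, all of the Gram matrices
\begin{equation}\label{eq:gram}
[W_k]_{P,:}^*[W_k]_{P,:}\quad\text{and}\quad [V_k]_{Q,:}^*[V_k]_{Q,:},\qquad k\in[c],
\end{equation}
are nonsingular. Slices of rank zero impose no condition.
\end{definition}

\section{Sampling model and reconstruction}

Fix $\T\in\CC^{n_1\times n_2\times n_3}$. In the t-CCS model, $I$ and $J$ consist of $|I|\le n_1$ and $|J|\le n_2$ indices drawn uniformly with replacement from $[n_1]$ and $[n_2]$. They define
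\[
\R=[\T]_{I,:,:}\in\CC^{|I|\times n_2\times n_3},\qquad
\mC=[\T]_{:,J,:}\in\CC^{n_1\times|J|\times n_3}.
\]
Each entry of $\R$ is observed independently with probability $p_\R$, and each entry of $\mC$ with probability $p_\mC$. The observed positions form the sets $\Omega_\R$ and $\Omega_\mC$.

As in the proof in \cite{su}, the statement that $\T$ is \emph{uniquely determined} by its samples means that a fixed rule, given the sampled positions and values, returns $\T$. Our rule is Algorithm~\ref{alg}. It is the two-step scheme of \cite{su} with leverage in place of the nuclear norm, and it needs no knowledge of $r$, $\mu_0$ or $\kappa$.

\begin{algorithm}[ht]
\caption{Two-step completion by least leverage}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $I$, $J$, $\Omega_\R$, $\Omega_\mC$ and the observed values.
\State Let $\widetilde\R$ minimize $\ell$ among all tensors that agree with $\R$ on $\Omega_\R$.
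\State Let $\widetilde\mC$ minimize $\ell$ among all tensors that agree with $\mC$ on $\Omega_\mC$.
\State Report failure unless both minimizers exist and are unique.
\State \textbf{Output:} $\widetilde\mC*([\widetilde\mC]_{I,:,:})^\dagger*\widetilde\R$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

\begin{theorem}\label{thm:main}
Let $\T\in\CC^{n_1\times n_2\times n_3}$ be $\mu_0$-incoherent with tubal-rank $r\ge1$, and put $N=(n_1+n_2)n_3$. Suppose that, for some $\gamma\ge1$,
\begin{equation}\label{eq:rates}
p_\R\ge1600\gamma\mu_0r\Big(\frac1{|I|}+\frac1{n_2}\Big)\log^2N,\qquad
p_\mC\ge1600\gamma\mu_0r\Big(\frac1{|J|}+\frac1{n_1}\Big)\log^2N.
\end{equation}
Then Algorithm~\ref{alg} returns $\T$ with probability at least $1-N^{-100\gamma\log N}$.
\end{theorem}

The theorem of Su et al.\ involves an absolute constant $\beta>1$. Their printed bounds on $p_\R$ and $p_\mC$ are \eqref{eq:rates} with $\gamma=\kappa^2$, whereas their proof uses $\gamma=\beta\kappa^2$. Both versions follow.

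\begin{corollary}[{\cite[Theorem~2]{su}}]\label{cor:su}
Let $\T$ and $N$ be as above, let $\T$ have condition number $\kappa$, and let $\beta>1$. Suppose that $|I|,|J|\ge3200\beta\mu_0r\kappa^2\log^2N$ and that one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \eqref{eq:rates} holds with $\gamma=\kappa^2$, and $\beta\le200$ or, more generally, $\beta\le25\kappa^2\log N$;
\item \eqref{eq:rates} holds with $\gamma=\beta\kappa^2$.
\end{enumerate}
Then $\T$ is uniquely determined by its entries on $\Omega_\R\cup\Omega_\mC$ with probability at least
\begin{equation}\label{eq:prob}
\begin{split}
1&-N^{-800\beta\kappa^2\log n_2}-N^{-800\beta\kappa^2\log n_1}\\
&-\frac{3\log(n_1n_3+|J|n_3)}{(n_1n_3+|J|n_3)^{4\beta-2}}
-\frac{3\log(n_2n_3+|I|n_3)}{(n_2n_3+|I|n_3)^{4\beta-2}}.
\end{split}
\end{equation}
\end{corollary}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item The range of $\beta$ in (a) is optimal up to a constant when $\kappa=1$. Take $n_1=n_2=|I|=|J|=n$ large, $n_3=1$, $p_\R=p_\mC=p=3200\log^2(N)/n$ and $\beta=2000\log N$. The all-ones matrix and its copy with the first row negated both have $\mu_0=r=\kappa=1$. The first row is unobserved with probability at least $(1-1/n)^n(1-p)^n\ge\frac14N^{-6400\log N}$. So every rule fails on one of the two matrices with at least half this probability, while \eqref{eq:prob} would allow only $N^{-8000\log N+\mathcal O(1)}$.
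\item Unique determination cannot mean that no other tensor of tubal-rank $r$ fits the samples. Start from the all-ones $n\times n\times2$ tensor and add the tube $(1,-1)$ at a position with $i\notin I$ and $j\notin J$. Neither the tubal-rank nor any sample changes.
\end{enumerate}
\end{remark}

Theorem~\ref{thm:main} rests on two supporting theorems. In both of them we fix $\Z\in\CC^{a\times b\times c}$, a number $\nu>0$ with $\ell(\Z)\le\nu$, and a number $N\ge\max\{4,(a+b)c\}$. The \emph{error set} of a tensor $\X$ of the same size is
\[
E(\X)=\{e\in[a]\times[b]\times[c]:[\X]_e\ne[\Z]_e\}.
\]
The first theorem says that tensors of small leverage have few error sets.

\begin{theorem}\label{thm:count}
For $s\ge1$, let $M_s$ be the number of distinct sets $E(\X)$ of size $s$ with $\ell(\X)\le\nu$. Then $M_s=0$ if $s<1/\nu$, and in general
\[
M_s\le4\exp(384\,\nu s\log^2N).
\]
\end{theorem}

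The second theorem follows by a union bound. We will apply it to $\R$ and to $\mC$.

\begin{theorem}\label{thm:bern}
Let $\Omega$ contain each position independently with probability $p\ge800\nu\log^2N$. With probability at least $1-N^2e^{-p/(2\nu)}$, the only tensor of leverage at most $\nu$ that agrees with $\Z$ on $\Omega$ is $\Z$ itself.
\end{theorem}

\section{Conclusion}

The t-CUR formula suffices both to identify the two sampled subtensors and to assemble the whole tensor from them. The proof involves only ranks and subspaces, which is why the condition number disappears. It pays one logarithm to make a random cross span and another to count error sets. In view of the matrix results \cite{hariri,yan}, it is natural to ask whether an equally short argument can save one of them.

\appendix

\section{Proof of Theorem~\ref{thm:count}}

\subsection{Supporting lemmas for Theorem~\ref{thm:count}}

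We begin with two standard facts.

\begin{lemma}[Matrix Chernoff inequality {\cite[Corollary~5.2 and Remark~5.3]{tropp}}]\label{lem:chernoff}
Let $G$ be a finite sum of independent random positive semidefinite $d\times d$ matrices, each of spectral norm at most $B$. If $\mathbb{E}G=\theta\,\mathbb{I}$, then
\[
\mathbb{P}\big(\lambda_{\min}(G)\le \theta/2\big)\le d\,e^{-\theta/(8B)}.
\]
\end{lemma}

\begin{lemma}[CUR formula; see \cite{hamm,tcur}]\label{lem:cur}
Let $A$ be a matrix with $\rank[A]_{P,:}=\rank[A]_{:,Q}=\rank A$, where repeated indices are allowed. Then $\rank[A]_{P,Q}=\rank A$ and $A=[A]_{:,Q}([A]_{P,Q})^\dagger[A]_{P,:}$. Consequently, if $(P,Q)$ spans $\X$, then
\[
\X=[\X]_{:,Q,:}*([\X]_{P,Q,:})^\dagger*[\X]_{P,:,:}.
\]
\end{lemma}

\begin{proof}
Write $A=FH$ with inner dimension $\rank A$. Then $F_0=[F]_{P,:}$ has full column rank and $H_0=[H]_{:,Q}$ has full row rank. Hence $[A]_{P,Q}=F_0H_0$ has the rank of $A$, its pseudoinverse is $H_0^\dagger F_0^\dagger$, and $(FH_0)(H_0^\dagger F_0^\dagger)(F_0H)=FH$. For tensors, apply this to each Fourier slice.
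\end{proof}

The next lemma is the main step. It counts the error sets that can be seen from one fixed cross.

\begin{lemma}\label{lem:count}
Fix a cross $(P,Q)$, an integer $s\ge1$ and a real number $t\ge0$. Consider the tensors $\X$ that are spanned by $(P,Q)$ and differ from $\Z$ in exactly $s$ positions, at most $t$ of which lie in the cross. These tensors have at most $N^{6t}$ distinct error sets.
\end{lemma}

\begin{proof}
Put $h=abc$, so that $h+1\le N^2$. Let $\X_1,\dots,\X_m$ be such tensors with distinct error sets, listed in nondecreasing order of total rank. We construct polynomials $g_1,\dots,g_m$ of degree at most $h(h+2)$, whose variables are the entries of a tensor $\Y$ on the cross, such that
\begin{equation}\label{eq:tri}
g_u(\X_u)\ne0,\qquad g_u(\X_v)=0\quad\text{for }v<u.
\end{equation}

Fix $u$ and let $(r_1,\dots,r_c)$ be the multi-rank of $\X_u$. By Lemma~\ref{lem:cur}, the $k$-th Fourier slice of $\X_u$ has a nonsingular $r_k\times r_k$ submatrix with rows $P_k\subseteq P$ and columns $Q_k\subseteq Q$. Put
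\[
\Delta(\Y)=\prod_{k=1}^c\det[\widehat\Y_k]_{P_k,Q_k}.
\]
When $\Delta(\Y)\neq0$, let $\Phi(\Y)$ be the tensor with Fourier slices
\[
[\widehat\Y_k]_{:,Q_k}\big([\widehat\Y_k]_{P_k,Q_k}\big)^{-1}[\widehat\Y_k]_{P_k,:}.
\]
(If $r_k=0$, the determinant is $1$ and the slice is $0$.) The Fourier transform acts linearly on each tube, and the cross is a union of tubes. Thus $\Delta$ is a polynomial of degree $\sum_kr_k\le h$ in the entries on the cross. By Cramer's rule, each entry $\Delta(\Y)[\Phi(\Y)-\Z]_e$ is given by a polynomial $f_e$ of degree at most $h+1$ in the same variables. Define
\[
g_u=\Delta\prod_{e\in E(\X_u)}f_e .
\]
Its degree is at most $h+s(h+1)\le h(h+2)$.

Lemma~\ref{lem:cur} gives $\Phi(\X_u)=\X_u$, so $g_u(\X_u)\ne0$. Now suppose that $v<u$ and $g_u(\X_v)\ne0$. Since $\Delta(\X_v)\ne0$, the $k$-th Fourier slice of $\X_v$ has rank at least $r_k$ for every $k$. The ordering by total rank forces equality for every $k$, so $\Phi(\X_v)=\X_v$ by Lemma~\ref{lem:cur}. The nonvanishing of the factors $f_e$ then says that $E(\X_u)\subseteq E(\X_v)$. This is impossible for distinct sets of the same size, and \eqref{eq:tri} follows.

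By \eqref{eq:tri}, the $g_u$ are linearly independent as functions on $\{\X_1,\dots,\X_m\}$. Expand them in monomials in the entries of $\Y-\Z$ on the cross. A monomial involving more than $t$ distinct variables vanishes at every $\X_v$. Every other monomial that occurs is a product of $\lfloor t\rfloor$ factors, each of which is either $1$ or one of at most $h$ variables raised to a power between $1$ and $h(h+2)$. Therefore
\[
m\le\big(1+h^2(h+2)\big)^t\le(h+1)^{3t}\le N^{6t}.\qedhere
\]
\end{proof}

\subsection{The proof of Theorem~\ref{thm:count}}

\begin{proof}
Let $\ell(\X)\le\nu$ and $|E(\X)|=s\ge1$. Suppose first that $s\nu<1$. Let $P$ and $Q$ consist of the horizontal and lateral slices that contain no error. Each omits at most $s$ indices, so for both $\X$ and $\Z$ the Gram matrices \eqref{eq:gram} are at least $(1-s\nu)\mathbb{I}$. The cross $(P,Q)$ thus spans both tensors, and they agree on it. Lemma~\ref{lem:cur} gives $\X=\Z$, a contradiction. Hence $M_s=0$ for $s<1/\nu$.

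For the general bound, put $\rho=16\nu\log N$. If $\rho\ge1$, the bound follows from Lemma~\ref{lem:count} with the full cross and $t=s$. Otherwise, form a random cross by placing each horizontal index in $P$, and each lateral index in $Q$, independently with probability $\rho$.

Each Gram matrix \eqref{eq:gram} of $\X$ has mean $\rho\,\mathbb{I}$ and is a sum of independent terms of norm at most $\nu$. The orders of these matrices add up to at most $N$. By Lemma~\ref{lem:chernoff}, the cross fails to span $\X$ with probability at most $Ne^{-\rho/(8\nu)}=1/N\le1/4$. The expected number of errors in the cross is at most $2\rho s$, so by Markov's inequality it exceeds $4\rho s$ with probability at most $1/2$. Thus $\X$ meets the conditions of Lemma~\ref{lem:count}, with $t=4\rho s$, with probability at least $1/4$.

Choose one tensor $\X$ for each of the $M_s$ error sets. By averaging, some cross meets these conditions for at least $M_s/4$ of them. Lemma~\ref{lem:count} now gives
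\[
M_s/4\le N^{24\rho s}=\exp(384\,\nu s\log^2N).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:bern}}

\begin{proof}
A tensor $\X$ agrees with $\Z$ on $\Omega$ exactly when $\Omega$ misses $E(\X)$. A fixed set of size $s$ is missed with probability $(1-p)^s\le e^{-ps}$. Theorem~\ref{thm:count} and the hypothesis on $p$ give $M_s\le4e^{ps/2}$. The probability that some $\X\ne\Z$ with $\ell(\X)\le\nu$ fits the samples is therefore at most
\[
\sum_{1/\nu\le s\le abc}4e^{-ps/2}\le4abc\,e^{-p/(2\nu)}\le N^2e^{-p/(2\nu)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:su}}

In this section $\T$ is as in Theorem~\ref{thm:main} and $N=(n_1+n_2)n_3$.

\subsection{Leverage of the sampled subtensors}

\begin{lemma}\label{lem:sub}
With probability at least $1-\frac N2e^{-|I|/(8\mu_0r)}$, the subtensor $\R$ has the same multi-rank as $\T$ and
\[
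\ell(\R)\le\nu_\R:=2\mu_0r\Big(\frac1{|I|}+\frac1{n_2}\Big).
\]
The same holds for $\mC$, with $|J|$ and $n_1$ in place of $|I|$ and $n_2$.
\end{lemma}

\begin{proof}
Let $\widehat\T_k=W_k\Sigma_kV_k^*$ be a compact SVD, and put $F_k=[W_k]_{I,:}$. The matrix $F_k^*F_k$ has mean $(|I|/n_1)\mathbb{I}$ and is a sum of independent terms of norm at most $\mu_0r/n_1$. The total rank of $\T$ is at most $N/2$. By Lemma~\ref{lem:chernoff}, with the stated probability we have $\lambda_{\min}(F_k^*F_k)>|I|/(2n_1)$ for every nonzero slice.

In that case $\widehat\R_k=F_k\Sigma_kV_k^*$ has the same row space as $\widehat\T_k$, and the rows of $V_k$ have squared norm at most $\mu_0r/n_2$. The projector onto its column space is $F_k(F_k^*F_k)^{-1}F_k^*$, whose diagonal entries are at most $(2n_1/|I|)(\mu_0r/n_1)=2\mu_0r/|I|$. The argument for $\mC$ is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

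\begin{proof}
Put $\varepsilon=N^{-100\gamma\log N}$. Since $p_\R,p_\mC\le1$, condition \eqref{eq:rates} forces $|I|,|J|\ge1600\gamma\mu_0r\log^2N$. In particular, $N\ge4$ and $\varepsilon\le N^{-100}$. It also follows that the conclusion of Lemma~\ref{lem:sub} for $\R$ fails with probability at most $N\varepsilon^2/2$.

Condition on any $I$ for which that conclusion holds. By \eqref{eq:rates}, $p_\R\ge800\gamma\nu_\R\log^2N$, and $(|I|+n_2)n_3\le N$. Apply Theorem~\ref{thm:bern} with $\Z=\R$ and $\nu=\nu_\R$. Except with probability $N^2\varepsilon^4$, every other tensor that agrees with $\R$ on $\Omega_\R$ has leverage greater than $\nu_\R\ge\ell(\R)$, and so $\widetilde\R=\R$. The same reasoning applies to $\mC$.

Hence, except with probability $N\varepsilon^2+2N^2\varepsilon^4\le\varepsilon$, both subtensors are recovered and both have the multi-rank of $\T$. By Lemma~\ref{lem:cur}, the output of Algorithm~\ref{alg} is then $\T$.
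\end{proof}

\subsection{Proof of Corollary~\ref{cor:su}}

\begin{proof}
We have $N\ge|I|+|J|\ge6400\log^22>e^8$, so $\beta\le200$ does imply $\beta\le25\kappa^2\log N$. In both cases (a) and (b), $4\beta\le100\gamma\log N$. Theorem~\ref{thm:main} therefore bounds the failure probability by $N^{-4\beta}$. Since $2\le n_2n_3+|I|n_3\le N$, this is at most the last term subtracted in \eqref{eq:prob}.
\end{proof}

\end{document}
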